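# Mentored Decoding and Boosting: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mentored decoding speeds up a target language model by accepting as many of a drafter's tokens as an $f$-divergence budget permits. Tran-Thien and Nock (2026) characterized its optimal solutions and connected them to boosting. We give short, self-contained proofs of (i) their characterization of all optimal solutions, for every convex $f$, (ii) their boosting bound, and (iii) their transfer of this bound to mentored decoding for general $f$, with no loss in any constant. The characterization follows from one identity and the intermediate value theorem. It needs no Karush–Kuhn–Tucker (KKT) system, constraint qualification or smoothing. We also correct one hypothesis, and show that their additional claim about geometric mixtures under total variation is false as stated.

## 1 Introduction

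In *speculative decoding* (Leviathan et al., 2023; Chen et al., 2023), a small drafter proposes tokens and a large target verifies them, so that the output has exactly the target's distribution. *Mentored decoding* (MD; Tran-Thien, 2023) allows the output a bounded divergence from the target in return for a higher acceptance probability. Tran-Thien and Nock (2026), hereafter TN, solve this problem for all $f$-divergences. They then show that the output inherits a margin guarantee from a boosted combination of the two models.

**This paper** simplifies that whole chain. TN call three statements a main theorem, in their Sections 3.3, 4.2 and 4.3. We prove the first two (Theorems 1 and 2), along with the general connection between MD and boosting in their Section 4.4 (Theorem 3). The third statement is specific to total variation and is not used by the others. Section 5 gives a counterexample to it.

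**On the decoding side**, TN describe the optimum through a set-valued clamp. We observe that this clamp is the set of minimizers of a convex function of one variable. Summed over tokens, these functions give the divergence plus a multiple of the rejection probability. Both directions of the characterization can be read from this sum, whether or not $f$ is differentiable.

**On the boosting side**, we bound each weight update by the exponential of a linear expression, so that the product of the updates needs almost no further analysis. A single two-sided estimate then compares the clamp with the boosted distribution.

**The plan** is as follows. Section 2 reviews earlier work, Section 3 treats decoding and Section 4 treats boosting. Section 5 compares the proofs and explains the two corrections, and Section 6 concludes. Lemmas are proved where they are stated, and theorems in the Appendix. Only elementary facts about convex functions of one variable are assumed.

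## 2 Related Work

On **lossy decoding**, Tran-Thien (2023) introduced the optimization problem for the reverse Kullback–Leibler divergence. Yin et al. (2024) obtained the optimal trade-off under total variation. Hao and Mou (2026) study a related problem for an individual drafted token. The statements reproved here are due to TN, and we know of no proofs of them other than theirs.

**Clamped likelihood ratios** go back at least to robust testing (Huber, 1965), and appear in approximate majorization (Horodecki et al., 2018). The closest work is Gour (2026), who shows by relative majorization that one clamped vector minimizes every divergence over a total variation ball. The path of clamped vectors in our proof is this known family. Gour's result supplies one optimizer, whereas Theorem 1 describes all of them. Certifying optimality by minimizing a penalized objective coordinate by coordinate is also classical (Everett, 1963).

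On **boosting**, the self-normalized update is due to Nock and Nielsen (2007), and its multiclass form to TN. Lemma 3 is a convenient weakening of Nock and Nielsen's Lemma 2. Unrolling the weights and applying Markov's inequality is the standard margin argument of Schapire et al. (1998), which TN also follow. Our contribution is the shorter route through these ideas.

## 3 Mentored decoding

Let $\Delta_n$ be the probability simplex on $n$ tokens, and let $p,q\in\Delta_n$ be the outputs of drafter and target. Operations on vectors are coordinatewise, $\odot$ is the product, and $z_+=\max\{z,0\}$. Fix a convex $f:[0,\infty)\to(-\infty,+\infty]$, finite on $(0,\infty)$, with $f(1)=0$. For $\pi\in\Delta_n$, put
$$
D_f(\pi\|q)=\sum_i q_i f(\pi_i/q_i),\qquad
\mathrm{TV}(\pi,p)=\sum_i(\pi_i-p_i)_+=\sum_i(p_i-\pi_i)_+ .
$$

### 3.1 The problem and its two forms

A decoder accepts drafted token $i$ with probability $r_i\in[0,1]$, and resamples from $s\in\Delta_n$ after a rejection. Its output distribution is
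$$
\pi=p\odot r+(1-p^\top r)\,s. \tag{1}
$$

**Definition 1.** Given a budget $D$, call $\pi\in\Delta_n$ *feasible* if $D_f(\pi\|q)\le D$. Let $\mathrm{MD}^2_f$ be the set of pairs $(r,s)$ that maximize $p^\top r$ among pairs with feasible output. Let $\mathrm{MD}^1_f$ be the set of feasible $\pi$ that minimize $\mathrm{TV}(\pi,p)$.

**Assumption 1.** $p,q>0$ and $0<D<D_f(p\|q)$.

TN print $\mathrm{TV}(p,q)$ as the upper limit on $D$, but their proof uses $D_f(p\|q)$. Section 5 shows that the latter is necessary.

**Lemma 1.** *Under Assumption 1, the map (1) is a bijection from $\mathrm{MD}^2_f$ to $\mathrm{MD}^1_f$, with inverse*
$$
r=\min\{1,\pi/p\},\qquad s=(\pi-p)_+/\mathrm{TV}(\pi,p). \tag{2}
$$

*Proof.* Any pair with output $\pi$ has $p\odot r\le\min\{p,\pi\}$, so $p^\top r\le 1-\mathrm{TV}(\pi,p)$. A feasible $\pi$ differs from $p$, so exactly one pair with output $\pi$ attains equality, namely (2). ∎

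### 3.2 All optimal solutions, for any convex $f$

For $\gamma\in\mathbb R$, define
$$
L_\gamma=\{z>0:-\gamma\in\partial f(z)\}.
$$
This is the interval of positive minimizers of $f(z)+\gamma z$, and it is closed in $(0,\infty)$. For differentiable $f$, it is the $\gamma$-level set of $-f'$.

Call $(\alpha,\beta)$ *admissible* if $\alpha<\beta$ and $L_\alpha,L_\beta$ are nonempty. For such a pair and $\xi>0$, the set-valued clamp is
$$
K_{\alpha\beta}(\xi)=\{z\in L_\alpha:z<\xi\}\ \cup\ \{z\in L_\beta:z>\xi\}\ \cup\ \big(\{\xi\}\cap[\inf L_\beta,\sup L_\alpha]\big).
$$
Thus $\xi$ may move down into $L_\alpha$, move up into $L_\beta$, or stay in place if it is within range. With $\xi_i=p_i/q_i$, let $\mathrm{IS}_f$ be the set of $\pi\in\Delta_n$ such that, for some admissible pair,
$$
D_f(\pi\|q)=D\qquad\text{and}\qquad \pi_i/q_i\in K_{\alpha\beta}(\xi_i)\ \text{ for all } i. \tag{3}
$$

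This is TN's isodivergence set, with the three pieces of their clamp written as a union. For nondifferentiable $f$, they range over level sets of selections of $-\partial f$. That gives the same $\mathrm{IS}_f$: each such level set lies in $L_\gamma$, and equals it for a suitable selection.

The following observation drives the proof.

**Lemma 2.** *For admissible $(\alpha,\beta)$ and $\xi>0$, the set $K_{\alpha\beta}(\xi)$ is exactly the set of minimizers on $[0,\infty)$ of*
$$
\varphi_\xi(z)=f(z)+\beta(z-\xi)_+-\alpha(\xi-z)_+ .
$$

*Proof.* The function $\varphi_\xi$ is convex because $\alpha<\beta$, so its local minima are global. Up to constants, it equals $f(z)+\alpha z$ to the left of $\xi$ and $f(z)+\beta z$ to the right. Hence $z\in(0,\xi)$ is a minimizer iff $z\in L_\alpha$, and $z>\xi$ is a minimizer iff $z\in L_\beta$.

The point $\xi$ is a minimizer iff $f'_-(\xi)+\alpha\le0\le f'_+(\xi)+\beta$, that is, iff $\xi\le\sup L_\alpha$ and $\xi\ge\inf L_\beta$. Finally, $0$ is not a minimizer: to the left of both $\xi$ and a point of $L_\beta$, the slope of $\varphi_\xi$ is at most $\alpha-\beta<0$. ∎

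**Theorem 1** (TN, Section 3.3). *Under Assumption 1, $\mathrm{MD}^1_f=\mathrm{IS}_f$. Hence (1) is a bijection from $\mathrm{MD}^2_f$ to $\mathrm{IS}_f$, with inverse (2). Moreover, one admissible pair $(\alpha,\beta)$ satisfies (3) for all optimal solutions, and has the following properties.*

*(i) There are selections $g,h$ of $\partial f$, both equal to $f'$ if $f$ is differentiable, such that every optimal solution satisfies*
$$
\alpha=\mathbb E_{i\sim d}\big[-g(\pi_i/q_i)\big],\qquad
\beta=\mathbb E_{i\sim s}\big[-h(\pi_i/q_i)\big],\qquad\text{where } d=\frac{p-p\odot r}{1-p^\top r}.
$$

*(ii) One optimal solution is $\max\{\ell q,\min\{p,uq\}\}$, where $\ell\in L_\beta$, $u\in L_\alpha$ and $\min_i\xi_i<\ell<1<u<\max_i\xi_i$.*

The proof is in Appendix I.1. It rests on the identity
$$
\sum_i q_i\,\varphi_{\xi_i}(\pi_i/q_i)=D_f(\pi\|q)+(\beta-\alpha)\,\mathrm{TV}(\pi,p),\qquad \pi\in\Delta_n, \tag{4}
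$$
which is immediate from the two expressions for $\mathrm{TV}$.

Several other results of TN follow at once. Every optimum has $r>0$, since $K_{\alpha\beta}(\xi)\subset(0,\infty)$. For strictly convex $f$, the level sets are singletons, so the solution in (ii) is the only one. For $f(z)=|z-1|/2$, we have $L_\beta=(0,1]$ and $L_\alpha=[1,\infty)$. The optimal solutions are then the distributions that lie coordinatewise between $p$ and $q$ and exhaust the budget.

## 4 From boosting to mentored decoding

Take a sample of inputs $x_1,\dots,x_m$ with weights $w\in\Delta_m$. Example $i$ has a nonempty set $\mathcal Y_i$ of correct next tokens, with nonempty complement $\overline{\mathcal Y}_i$. Its label vector $y_i$ equals $1/|\mathcal Y_i|$ on $\mathcal Y_i$ and $-1/|\overline{\mathcal Y}_i|$ elsewhere.

For a positive vector $v$, let $G(v;\mathcal Y)$ be the geometric mean of its coordinates in $\mathcal Y$. Define the *margin*
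$$
M_i(v)=y_i^\top\ln v=\ln\frac{G(v;\mathcal Y_i)}{G(v;\overline{\mathcal Y}_i)}.
$$
It is invariant under rescaling of $v$ and additive under coordinatewise products. Since $\|y_i\|_1=2$,
$$
|M_i(v)|\le 2\|\ln v\|_\infty. \tag{5}
$$

### 4.1 The scheme

We use TN's scheme and normalization. Models $h_1,\dots,h_T$ map inputs to $\mathbb R^n$. Model $t$ outputs the distribution $v_t(x)\propto\exp(h_t(x)/h_{t,\infty})$, where $h_{t,\infty}=\max_i\|h_t(x_i)\|_\infty>0$. Put
$$
z_{ti}=\frac{M_i(v_t(x_i))}{2}=\frac{y_i^\top h_t(x_i)}{2h_{t,\infty}}\in[-1,1].
$$
Starting from $w_1=w$, the *edges* and weights are
$$
\mu_t=\sum_i w_{ti}z_{ti},\qquad w_{t+1,i}=w_{ti}\,\frac{1-\mu_tz_{ti}}{1-\mu_t^2}. \tag{6}
$$
As in TN, the edges are assumed to lie in $[0,1)$ and not all to vanish. Summing (6) over $i$ shows that every $w_t$ lies in $\Delta_m$. Set
$$
c(\mu)=\frac14\ln\frac{1+\mu}{1-\mu}=\frac12\sum_{k\ge1}\frac{\mu^{2k-1}}{2k-1},\qquad c_t=c(\mu_t),\qquad C=\sum_tc_t .
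$$
The *boosted distribution* is $\tilde\pi(x)\propto\prod_t v_t(x)^{c_t/C}$. We abbreviate $\tilde\pi_i=\tilde\pi(x_i)$.

### 4.2 The margin bound

**Lemma 3.** *For $\mu\in[0,1)$ and $z\in[-1,1]$,*
$$
\frac{1-\mu z}{1-\mu^2}\ \ge\ \exp\big(c(\mu)(\mu-2z)\big).
$$

*Proof.* The left side is affine in $z$ and the right side is convex, so it suffices to check $z=\pm1$. There the left side equals $e^{\mp2c(\mu)}/\sqrt{1-\mu^2}$. Both cases therefore reduce to $2\mu c(\mu)\le-\ln(1-\mu^2)$, which is $\sum_{k\ge1}\mu^{2k}/(2k-1)\le\sum_{k\ge1}\mu^{2k}/k$. ∎

Let $Q=\sum_t\mu_t^2/\sum_t\mu_t$. In terms of the mean and variance of the edges, $Q=\mathbb E[\mu]+\mathrm{Var}[\mu]/\mathbb E[\mu]$.

**Theorem 2** (TN, Section 4.2, for $\theta=2/3$). *For all $\theta\in[0,1]$ and $\rho\le e^{\theta Q}$,*
$$
\Pr_{i\sim w}\Big[G(\tilde\pi_i;\mathcal Y_i)\le\rho\,G(\tilde\pi_i;\overline{\mathcal Y}_i)\Big]\le\exp\Big(-\frac{1-\theta}{2}\sum_t\mu_t^2\Big).
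$$

The proof is in Appendix I.2. Taking $\theta=2/3$ gives exactly TN's range $\rho\le e^{2Q/3}$ and their bound $\exp(-\frac16\sum_t\mu_t^2)$.

### 4.3 Transfer to the mentored distribution

Now let $T=2$, with the target first and the drafter second. Their outputs on example $i$ are the vectors $q_i=v_1(x_i)$ and $p_i=v_2(x_i)$, and their edges $\mu_1,\mu_2$ are given by (6). Let $\epsilon_i\in(0,1]$ satisfy $\epsilon_i\le p_{ij}/q_{ij}\le1/\epsilon_i$ for every token $j$.

**Theorem 3** (TN, Section 4.4). *For each $i$, take any $a_i\ge0$ and $b_i\in[0,1)$, and put*
$$
\pi_i=\max\{(1-b_i)q_i,\min\{p_i,(1+a_i)q_i\}\},
$$
$$
k_i=\sqrt{\frac{1+a_i}{1-b_i}},\qquad \kappa_i=\min\Big\{k_i\,\epsilon_i^{c_2/(c_1+c_2)},\ \frac1{k_i}\Big\}.
$$
*Then, for all $\rho\le\exp\big(\frac{2(\mu_1^2+\mu_2^2)}{3(\mu_1+\mu_2)}\big)$,*
$$
\Pr_{i\sim w}\Big[G(\pi_i;\mathcal Y_i)\le\rho\,\kappa_i^2\,G(\pi_i;\overline{\mathcal Y}_i)\Big]\le\exp\Big(-\frac{\mu_1^2+\mu_2^2}{6}\Big).
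$$

The proof is in Appendix I.3. TN restrict to pairs $(a_i,b_i)$ for which $\pi_i$ sums to one, but the proof does not need this. By Theorem 1(ii), the bound applies to an optimal mentored distribution for every $f$ and every budget allowed by Assumption 1.

## 5 Discussion

**What has been simplified.** The table lists the ingredients of each proof.

| Result | Proof in TN | Proof here |
|---|---|---|
| Theorem 1 | Slater's condition, a KKT system with four kinds of multipliers, case-by-case verification, then smoothing and a limit for nondifferentiable $f$ | Lemma 2, identity (4) and the intermediate value theorem, for all $f$ at once |
| Theorem 2 | The margin argument, with a cited inequality, a lemma on ratios of power sums and a product inequality in $T$ variables | The margin argument, with Lemma 3 and one line of Chebyshev's sum inequality |
| Theorem 3 | Three cases for the token, then two cases for the parameters | One two-sided estimate |

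**The range of the budget.** Suppose $n\ge2$ and $D\ge D_f(p\|q)$. Then $\mathrm{MD}^1_f=\{p\}$, while $\mathrm{MD}^2_f=\{\mathbf 1\}\times\Delta_n$ is infinite. Step 1 of Appendix I.1 still gives $\mathrm{IS}_f\subseteq\{p\}$, so no bijection exists.

The printed hypothesis $D<\mathrm{TV}(p,q)$ does not exclude this. For $f(z)=(z-1)^2$, $p=(0.6,0.4)$ and $q=(0.5,0.5)$, we have $D_f(p\|q)=0.04$ and $\mathrm{TV}(p,q)=0.1$. Thus Assumption 1 retains every instance of TN's statement in which the conclusion holds.

**Geometric mixtures under total variation.** TN's Section 4.3 takes parameters $\varrho\ge0$ and $\epsilon\in(0,1]$ with $\epsilon(1+\varrho)\le1$ and
$$
1+\varrho\le\max\{p_j/q_j,\,q_j/p_j\}\le1/\epsilon\quad\text{for all } j.
$$
It reduces the drafter's coefficient to $c_2'=\min\{c_2,\varrho\epsilon c_1\}$ and sets $\lambda=c_2'/(c_1+c_2')$. The theorem there asserts, among other things, that the distribution $v\propto p^\lambda\odot q^{1-\lambda}$ is optimal for total variation with budget $D=\mathrm{TV}(v,q)$.

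For a counterexample, take
$$
q=\tfrac13(1,1,1),\qquad p=\tfrac1{29}(4,9,16),\qquad \varrho=\tfrac1{20},\qquad\epsilon=\tfrac13 .
$$
The conditions on $\varrho,\epsilon$ hold, and any positive edges give $0<\lambda\le1/61$. Positive edges can be arranged on other inputs: one training example with $\mathcal Y_1=\{1\}$ and $h_1(x_1)=h_2(x_1)=(1,0,0)$ gives $\mu_1=\mu_2=1/2$. The budget is in range, since $0<D\le4^{1/61}-1<19/87=\mathrm{TV}(p,q)$.

Strict concavity of $t\mapsto t^{2\lambda}$ gives $4^\lambda+16^\lambda<2\cdot9^\lambda$. So the second coordinate of $v$ exceeds $1/3$, and hence exceeds those of both $p$ and $q$. The triangle inequality is therefore strict:
$$
\mathrm{TV}(v,p)>\mathrm{TV}(p,q)-D.
$$
The point of the segment from $q$ to $p$ at distance $D$ from $q$ is feasible and attains the right side. Hence $v$ is not optimal. Theorems 1 and 3 do apply to total variation, and provide an optimal solution with a boosting guarantee in that case.

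## 6 Conclusion

The optimal solutions of mentored decoding are found by minimizing one scalar convex function per token. Their boosting guarantee comes from a coordinatewise comparison of a clamp with a geometric mixture. That comparison loses a factor $\kappa_i^2$, so it does not by itself show that the mentored output beats the target. Finding useful conditions under which the gain from boosting exceeds this loss is a natural next question.

# Appendix

## I Proofs

### I.1 Proof of Theorem 1

**Step 1: any element of $\mathrm{IS}_f$ determines the whole optimal set.** Let $\pi^*\in\Delta_n$ satisfy (3) for an admissible pair $(\alpha,\beta)$. By Lemma 2, $\pi^*$ minimizes every term on the left of (4). So every feasible $\pi$ satisfies
$$
D+(\beta-\alpha)\mathrm{TV}(\pi,p)\ \ge\ D_f(\pi\|q)+(\beta-\alpha)\mathrm{TV}(\pi,p)\ \ge\ D+(\beta-\alpha)\mathrm{TV}(\pi^*,p).
$$
Since $\beta>\alpha$, the distribution $\pi^*$ is optimal, and $\pi$ is optimal iff both inequalities are equalities. By Lemma 2 again, this happens iff $\pi$ satisfies (3) for the same pair. Thus $\mathrm{MD}^1_f=\mathrm{IS}_f$ as soon as $\mathrm{IS}_f$ is nonempty.

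**Step 2: $\mathrm{IS}_f$ is nonempty.** Let $R_0=\mathrm{TV}(p,q)>0$. For $R\in[0,R_0]$, define $\ell\in[\min_i\xi_i,1]$ and $u\in[1,\max_i\xi_i]$ by
$$
\sum_i(\ell q_i-p_i)_+=R=\sum_i(p_i-uq_i)_+ .
$$
On these intervals, each sum is continuous and strictly monotone with range $[0,R_0]$. So $\ell$ and $u$ are well defined and continuous in $R$. The vector
$$
\pi^R=\max\{\ell q,\min\{p,uq\}\}=p+(\ell q-p)_+-(p-uq)_+
$$
is positive, sums to one, and moves continuously from $\pi^0=p$ to $\pi^{R_0}=q$. By the intermediate value theorem, $D_f(\pi^R\|q)=D$ for some $R\in(0,R_0)$. For this $R$, we have $\min_i\xi_i<\ell<1<u<\max_i\xi_i$.

Choose $-\beta\in\partial f(\ell)$ and $-\alpha\in\partial f(u)$. Convexity gives $\alpha\le\beta$. If $\alpha=\beta$, then $f$ is affine on $[\ell,u]$, which contains every $\pi_i^R/q_i$. This would give $D=f(1)=0$, a contradiction. So $(\alpha,\beta)$ is admissible. Since $\ell\in L_\beta$ and $u\in L_\alpha$, the vector $\pi^R$ satisfies (3).

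Together with Step 1 and Lemma 1, this proves everything except (i). For (i), choose selections with $g=-\alpha$ on $L_\alpha$ and $h=-\beta$ on $L_\beta$. By (2), the distribution $d$ is supported where $\pi_i<p_i$, and there (3) gives $\pi_i/q_i\in L_\alpha$. Likewise, $s$ is supported where $\pi_i>p_i$, and there $\pi_i/q_i\in L_\beta$. The two expectations are therefore averages of the constants $\alpha$ and $\beta$. ∎

### I.2 Proof of Theorem 2

The function $c$ is convex on $[0,1)$ with $c(0)=0$, and $Q\in(0,1)$. Hence $\big(c_t-\mu_t\,c(Q)/Q\big)(\mu_t-Q)\ge0$ for every $t$. Summing, as in Chebyshev's sum inequality, gives
$$
\sum_tc_t\mu_t-CQ\ \ge\ \frac{c(Q)}{Q}\sum_t\mu_t(\mu_t-Q)=0 .
$$
Also $2\sum_tc_tz_{ti}=C\,M_i(\tilde\pi_i)$. Applying Lemma 3 to each update in (6) therefore yields
$$
w_{T+1,i}\ \ge\ w_i\exp\Big(\sum_tc_t(\mu_t-2z_{ti})\Big)\ \ge\ w_i\exp\big(C\,(Q-M_i(\tilde\pi_i))\big).
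$$
The left sides sum to one. So the examples with $M_i(\tilde\pi_i)\le\theta Q$ have total $w$-weight at most $e^{-(1-\theta)CQ}$, and they include all examples in the stated event. Finally, $c_t\ge\mu_t/2$ gives $CQ\ge\frac12\sum_t\mu_t^2$. ∎

### I.3 Proof of Theorem 3

Fix an example and drop its index. Put $\ell=1-b$, $u=1+a$ and $\lambda=c_2/(c_1+c_2)$. With $\xi_j=p_j/q_j$, we have $\tilde\pi_j\propto q_j\xi_j^\lambda$.

A weighted geometric mean lies between its arguments, and $\ell\le1\le u$. Hence
$$
\max\{\ell,\xi_j\}\ge\ell^{1-\lambda}\xi_j^\lambda\ge\ell\,\xi_j^\lambda,\qquad
\min\{u,\xi_j\}\le u^{1-\lambda}\xi_j^\lambda\le u\,\xi_j^\lambda .
$$
Now $\pi_j/q_j=\min\{u,\max\{\ell,\xi_j\}\}=\max\{\ell,\min\{u,\xi_j\}\}$ and $\epsilon\le\xi_j\le1/\epsilon$. Therefore
$$
\sqrt{\ell u}\;\kappa=\min\{u\epsilon^\lambda,\ell\}\ \le\ \frac{\pi_j}{q_j\xi_j^\lambda}\ \le\ \max\{\ell\epsilon^{-\lambda},u\}=\frac{\sqrt{\ell u}}{\kappa}.
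$$
So, up to scale, every coordinate of $\pi/\tilde\pi$ lies in $[\kappa,1/\kappa]$. By (5),
$$
|M(\pi)-M(\tilde\pi)|\le2\ln(1/\kappa).
$$
Thus $e^{M(\pi)}\le\rho\kappa^2$ implies $e^{M(\tilde\pi)}\le\rho$. Theorem 2 with $T=2$ and $\theta=2/3$ completes the proof. ∎
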